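# A FINITE PROOF THAT GAMES OF PREDICTION OF PERIODIC SEQUENCES HAVE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shubert studied four infinite games in which one player emits a periodic binary sequence and the other predicts a digit of it. His main result is that all four have solutions. We reprove it under his assumptions, using only Nash's theorem for finite games. In the most general game both players choose freely, and their rewards decrease to zero with the period and the observation time respectively. We show that every equilibrium of one suitably chosen finite subgame is an exact equilibrium of this game. No passage to a limit is needed, and the strategies obtained have finite support. We also correct a supplementary claim about the equivalence of equilibria and disprove Shubert's closing conjecture.

## 1. INTRODUCTION.

In an emission-prediction game one player, Emitter, writes a sequence of symbols. His opponent, Predictor, reads part of it and guesses what comes next. These games go back to the work of Isaacs [4] on aiming and evasion; Washburn [9] treats more recent variants. Shubert [7] required the sequence to be periodic and considered four games:

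(1) a zero-sum game with a random period and a fixed observation time;

(2) a zero-sum game with a fixed observation time, in which Emitter chooses the period and his reward is nonincreasing in it;

(3) a nonzero-sum version of the second game;

(4) a nonzero-sum game in which Predictor also chooses when to stop, and both rewards decrease to zero.

The result announced in his abstract is that each game has a solution. This means a value and optimal strategies in the first two cases, and an equilibrium point in the last two. We prove all four assertions, together with his formulas for the values and his explicit strategies for games (2) and (3). His further study of special cases and truncations of game (1) is neither used nor repeated.

The difficulty lies in game (4), where both strategy sets are infinite. The argument in [7, Proposition 5.2], the only earlier one known to us, introduces four pseudometrics and applies Wald's theory of totally bounded strategy spaces. It then solves a sequence of finite games and passes to the limit along a subsequence. Total boundedness supplies only a Cauchy subsequence, so a further argument, not given there, is needed to show that the limit is a pair of mixed strategies.

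Our proof rests on one observation. Predictor can earn 1/2 without reading anything, so each rule he uses in equilibrium must sometimes stop early. A random sequence of short period therefore defeats him with a probability bounded below independently of the truncation. Hence Emitter has no use for long periods, and then Predictor has no use for long observations. The complete proof is that of Proposition 5.2 below, which does not depend on Sections 3 and 4. For the other games we likewise dispense with Wald's theorems and with the combinatorial lemma on periods in [7].

Looking for equilibria inside a set of strategies that contains the relevant best replies is a standard device; see Basu and Weibull [1], Voorneveld [8], and the double oracle method [5]. Fortnow and Santhanam [3, Theorem 7] use finite truncation to obtain approximate equilibria in countable games with discounted payoffs. Our contribution is the estimate that makes a single truncation exact for game (4).

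One supplementary claim of [7] is false as stated. Its Proposition 5.1 adds that all equilibria of game (3) are equivalent and interchangeable. We show that this holds exactly when game (2) has positive value.

## 2. PRELIMINARIES.

Let $A=\{0,1\}$, and let $\Omega$ be the set of periodic sequences over $A$. The period $\pi(\omega)$ always means the least period. Each set $\Omega_t=\{\omega:\pi(\omega)=t\}$ is finite and nonempty. Repeating a nonempty word $a$ gives a sequence $a^\infty$ whose period is at most the length of $a$. We write $\lambda(a)$ for the smallest period of a sequence beginning with $a$.

Suppose Predictor must guess after exactly $n\ge1$ digits. His pure strategies are then the finitely many maps $A^n\to A$. A mixed strategy affects the payoffs only through the probabilities $f_\alpha(a)$ of guessing $\alpha$ after reading $a$. Every family of probability vectors $f(a)=(f_0(a),f_1(a))$ arises in this way, by independent choices for the different $a$. We therefore identify the strategy with $f$. On a sequence beginning with $a\alpha$, it errs with probability $f_{1-\alpha}(a)$.

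We use one outside result.

**Nash's theorem** [6]: *Every two-person game with finitely many pure strategies has an equilibrium point in mixed strategies.*

In a zero-sum game an equilibrium point is a pair of optimal strategies. In any of our games it suffices to check pure deviations, and a pure strategy used with positive probability in an equilibrium earns exactly the equilibrium payoff.

## 3. THE ZERO-SUM GAME WITH A RANDOM PERIOD.

Let $\nu$ be a probability distribution on the positive integers. The game $G(\nu,n)$ has the following rules.

(1) Emitter selects a sequence $s_t\in\Omega_t$ for every $t$. Chance draws $t$ from $\nu$, and $s_t$ is emitted.

(2) Predictor reads $n$ digits and guesses the next.

(3) He pays Emitter 1 for a wrong guess and nothing for a right one.

Let $P_t\subseteq A^{n+1}$ consist of the words with which a member of $\Omega_t$ can begin, and put
$$V(f)=\sum_{t\ge1}\nu(t)\max_{a\alpha\in P_t}f_{1-\alpha}(a).$$

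**Proposition 3.1:** *The game $G(\nu,n)$ has value $\min_f V(f)$, and both players have optimal strategies. Predictor's optimal strategies are exactly the minimizers of $V$.*

**Proof:** There are only finitely many distinct sets $P_t$. So there are finitely many ways $\sigma$ to select one word $\sigma(P)$ from each such set $P$. For each $\sigma$, fix a pure strategy of Emitter in which $s_t$ begins with $\sigma(P_t)$ for all $t$.

No strategy earns more than $V(f)$ against $f$. One of the strategies just fixed earns exactly $V(f)$: let $\sigma$ select a maximizing word from each $P$.

Restrict Emitter to this finite list and take an equilibrium point of the resulting finite game. It is an equilibrium of $G(\nu,n)$, because the list contains a best reply to every $f$ and Predictor was not restricted. The remaining assertions follow because $V(f)$ is Predictor's worst-case loss under $f$. ∎

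**Remark:** The payoff depends only on the marginal distributions of the $s_t$. Emitter's optimal strategy may therefore be taken to be a product measure, as in [7].

## 4. THE ZERO-SUM GAME WITH A PENALIZED PERIOD.

Let $c(1)\ge c(2)\ge\dots\ge0$, with $c(1)>0$. The game $G(c,n)$ has the following rules.

(1) Emitter chooses any $\omega\in\Omega$.

(2) Predictor reads $n$ digits and guesses the next.

(3) He pays Emitter $c(\pi(\omega))$ for a wrong guess and nothing for a right one.

Write $W_1$ for Emitter's expected payoff. The strategies below are Shubert's, and we verify them directly. For $a\in A^n$ put
$$p_\alpha(a)=c(\lambda(a\alpha)),\qquad f^*_\alpha(a)=\frac{p_\alpha(a)}{p_0(a)+p_1(a)},\qquad h(a)=\frac{p_0(a)p_1(a)}{p_0(a)+p_1(a)}.$$
If the denominator vanishes, let $h(a)=0$ and let $f^*(a)$ be any probability vector. In every case
$$p_\alpha(a)f^*_{1-\alpha}(a)=h(a),\qquad \alpha=0,1. \tag{1}$$

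Let $a^*$ maximize $h$, and put $v=h(a^*)$. Choose a sequence $\omega^\alpha$ of period $\lambda(a^*\alpha)$ beginning with $a^*\alpha$. Let $x^*$ play $\omega^\alpha$ with probability $f^*_{1-\alpha}(a^*)$.

**Proposition 4.1:** *The game $G(c,n)$ has value $v$, and $x^*$ and $f^*$ are optimal.*

**Proof:** If $\omega$ begins with $a\alpha$, then $c(\pi(\omega))\le p_\alpha(a)$. By (1),
$$W_1(\omega,f^*)\le h(a)\le v, \tag{2}$$
with equality throughout for $\omega^0$ and $\omega^1$. Again by (1), every $f$ satisfies
$$W_1(x^*,f)=\sum_\alpha f^*_{1-\alpha}(a^*)\,p_\alpha(a^*)\,f_{1-\alpha}(a^*)=v.\qquad ∎$$

## 5. THE NONZERO-SUM GAMES.

The game $G'(c,n)$ differs from $G(c,n)$ only in Predictor's payoff $W_2$, which is now 1 for a right guess and 0 for a wrong one. Equilibrium points are *equivalent* if they give the same payoffs. They are *interchangeable* if Emitter's strategy from one and Predictor's from another always form an equilibrium.

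**Proposition 5.1:** *Let $x'$ play $\omega^0$ and $\omega^1$ with probability 1/2 each. Then $(x',f^*)$ is an equilibrium point of $G'(c,n)$ with payoffs $(v,1/2)$. If $v>0$, all equilibrium points are equivalent and interchangeable. If $v=0$, they are not all equivalent.*

**Proof:** Against $x'$ every $f$ earns 1/2. By (2), $x'$ is a best reply to $f^*$ and earns $v$. This proves the first assertion.

Let $v>0$, and let $(x,f)$ be an equilibrium in which Emitter earns $u$. Since $x^*$ guarantees $v$, we have $u\ge v$. Consider any $a\in A^n$ that has positive probability under $x$. Its two continuations must be equally likely. Otherwise Predictor would always guess the likelier one, and some sequence used by $x$ would earn $0<u$. Thus every strategy of Predictor earns 1/2 against $x$. Since both continuations are used,
$$p_\alpha(a)f^*_{1-\alpha}(a)=h(a)\le v\le u\le p_\alpha(a)f_{1-\alpha}(a),\qquad\alpha=0,1.$$
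Here $p_\alpha(a)>0$, and $f(a)$ and $f^*(a)$ are probability vectors. Hence $f(a)=f^*(a)$ and $u=h(a)=v$, which proves equivalence.

If $g$ is Predictor's strategy in another equilibrium, it holds Emitter to $v$. For the same words $a$ we get $p_\alpha(a)g_{1-\alpha}(a)\le v=h(a)$, so $g(a)=f^*(a)=f(a)$. Therefore $W_1(x,g)=v$, and $(x,g)$ is an equilibrium.

Finally let $v=0$. As $p_0(0^n)=c(1)>0$, we have $p_1(0^n)=0$ and $f_0^*(0^n)=1$. By (2), $(0^\infty,f^*)$ is an equilibrium, and it gives Predictor 1 instead of 1/2. ∎

We come to the general game $G(c_1,c_2)$. Let
$$1=c_1(1)\ge c_1(2)\ge\cdots,\qquad 1=c_2(0)\ge c_2(1)\ge\cdots$$
be sequences tending to zero. The rules are as follows.

(1) Emitter chooses any $\omega\in\Omega$.

(2) Predictor chooses a *rule* $\psi=(B,\phi)$. Here $B$ is a finite set of words, the empty word being allowed, such that every sequence begins with exactly one $b\in B$. On reading $b$ he stops and guesses that the next digit is $\phi(b)\in A$.

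(3) After a wrong guess, Emitter receives $c_1(\pi(\omega))$ and Predictor receives 0.

(4) After a right guess, Emitter receives 0 and Predictor receives $c_2(|b|)$, where $|b|$ is the length of $b$.

The expected payoffs are again denoted by $W_1$ and $W_2$.

**Proposition 5.2:** *The game $G(c_1,c_2)$ has an equilibrium point in which both strategies have finite support.*

**Proof:** Choose $N\ge1$ and then $T\ge N$ so that
$$c_2(N)<\tfrac12,\qquad c_1(T)\le 2^{-N}c_1(N).$$
Let $S$ be the finite set of sequences of period at most $T$. Choose $M$ so that the first $M$ digits distinguish the members of $S$. Restrict Emitter to $S$, and Predictor to the finitely many rules that read at most $M$ digits. By Nash's theorem this game has an equilibrium $(x,y)$, with payoffs $u_1,u_2$. We show that no excluded strategy does better.

*Predictor.* Take any rule $\psi$. Whenever it would read more than $M$ digits, stop at $M$ instead and guess the next digit of the member of $S$ thus identified (guess 0 if there is none). The new rule is allowed in the finite game. It earns at least as much as $\psi$ on every member of $S$, since $c_2$ is nonincreasing. Hence $W_2(x,\psi)\le u_2$.

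*Emitter.* The two rules that read nothing have payoffs against $x$ summing to 1, so $u_2\ge1/2>c_2(N)$. Each rule $(B,\phi)$ used by $y$ earns $u_2$, and must therefore stop at some word $b$ with $|b|<N$. It errs on $a^\infty$ whenever $a\in A^N$ begins with $b$ followed by $1-\phi(b)$. So if $a$ is drawn uniformly from $A^N$, the sequence $a^\infty$ defeats $y$ with probability at least $2^{-N}$. This sequence has period at most $N$ and lies in $S$. Consequently
$$u_1\ge 2^{-N}c_1(N)\ge c_1(T),$$
while a sequence outside $S$ earns at most $c_1(T)$. ∎

**Remark:** The assumption $c_2(n)\to0$ was used only to find $N$. It can be weakened to $c_2(N)<1/2$ for some $N$.

Shubert closes [7] by conjecturing that all equilibrium points of $G(c_1,c_2)$ are equivalent and interchangeable. Both parts fail.

**Example 1:** Let $c_1(t)=2^{1-t}$ and $c_2(n)=2^{-n}$. Emitter plays $0^\infty$ and $1^\infty$ with equal probabilities. With probability $q$ Predictor reads one digit and repeats it; otherwise he guesses the first digit by a fair coin. He earns 1/2, and no rule earns more.

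A constant sequence earns $(1-q)/2$. Any other sequence earns at most $\frac12\left(\frac{1-q}2+q\right)=(1+q)/4$. Every $q\in[0,1/3]$ thus gives an equilibrium, and Emitter's payoff varies over $[1/3,1/2]$.

**Example 2:** Let $c_1(t)=0$ for $t\ge2$. Let $c_2(n)=1$ for $n\le2$ and $c_2(n)=0$ for $n>2$. For $i=1,2$, let $\psi_i$ read two digits and repeat the $i$-th. Both rules hold Emitter to 0. Thus $((01)^\infty,\psi_1)$ and $((011)^\infty,\psi_2)$ are equilibria, each paying Predictor 1. The pair $((01)^\infty,\psi_2)$ pays him 0 and is not an equilibrium.
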